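# Nested Subsampling Designs for Linear Regression on Massive Data: One Ranking for All Subsample Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** For elliptically distributed covariates, ranking the units by Mahalanobis distance yields the $D$-optimal subsampling design for every proportion at once. We ask how good a single ranking can be for other distributions and other criteria. For every linear model, covariate distribution and concave homogeneous criterion, we construct a ranking with efficiency at least $0.82$ at all proportions simultaneously. No such guarantee can exceed $\sqrt3/2\approx0.866$. For the $D$-criterion we obtain the larger constant $8/9$, and in multiple linear regression with continuous covariates the rejection regions can be chosen convex. Both guarantees carry over to arbitrary finite data sets, up to an error that vanishes for large subsamples. In that setting, the classical greedy algorithm achieves the bound $8/9$.

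## 1. Introduction

When a data set is too large to be analyzed or labeled in full, inference has to rest on a subsample. Optimal design theory describes a subsample by a measure of mass $\alpha$ that is bounded by the distribution of the covariates, see Wynn (1977), Fedorov (1989), and Sahm and Schwabe (2001). For multiple linear regression with elliptical covariates, Glemser and Schwabe (2023) show that the $D$-optimal design takes the units with the largest Mahalanobis distance from the mean.

Their ordering of the units does not depend on $\alpha$. Responses can be collected down one list, and the subsample is optimal whenever the budget runs out. Without ellipticity, or for criteria such as $A$-optimality, the shape of the optimal rejection region can change with $\alpha$. A unit needed in a small subsample may then be unwanted in a larger one. In this paper, we ask how much efficiency must be given up to keep a single list.

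The problem for one prescribed size is well understood. Pronzato and Wang (2021) approach the optimal bounded design sequentially, and Yang et al. (2026) compute nearly optimal subdata for general models and criteria. Allen-Zhu et al. (2021) and Lau and Zhou (2020) obtain efficiency close to one when the subsample size $k$ is large relative to the number $p$ of parameters. These methods need $\alpha$ or $k$ in advance.

The greedy algorithm of Wynn (1970) and Dykstra (1971) does produce a list. Its asymptotic optimality, quantified by Madan et al. (2019), requires that points may be repeated. Without repetition, the benchmark is the constant $1-1/e\approx0.632$ of Nemhauser et al. (1978). It bounds the gain in log determinant over a prior, and the same argument with infinitesimal steps applies to the efficiency for a concave criterion. We know of no better published guarantee for all sizes at once.

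In the present work, we place the best constant valid for all criteria between $0.82$ and $0.867$, and show that the $D$-criterion does strictly better. The general construction adapts geometric scaling with a random offset, a device from online and incremental optimization, see Chrobak et al. (2008), Lin et al. (2010), and Lotker et al. (2012). We apply it to the price of an observation. The result for the $D$-criterion rests on a separate argument, which controls how far earlier selections can come to violate the equivalence theorem.

Section 2 fixes the model, and Section 3 states the results for continuous designs. Section 4 gives the algorithms, and Section 5 treats finite data sets. Open points are discussed in Section 6. All proofs are in the Appendix.

## 2. Model Specification

We consider the linear model
$$Y_i=\mathbf f(\mathbf X_i)^\top\boldsymbol\beta+\varepsilon_i,\qquad i=1,\dots,n,$$
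with uncorrelated homoscedastic errors. The covariates have distribution $P$ on $\mathbb R^d$, which may have atoms. The regression function $\mathbf f$ has $p$ square-integrable components. They are linearly independent under $P$, and the first is the constant $1$. Multiple linear regression is the case $\mathbf f(\mathbf x)=(1,\mathbf x^\top)^\top$.

A *subsampling design* is a measure $\xi\le P$. Its proportion is its total mass $|\xi|$, and its information matrix is $\mathbf M(\xi)=\int\mathbf f\mathbf f^\top d\xi$.

A *criterion* is an information function $\Phi$ in the sense of Pukelsheim (1993). Thus $\Phi$ is nonnegative, nonconstant, concave, positively homogeneous and upper semicontinuous on the nonnegative definite matrices. It is then monotone in the Loewner order. Examples are $\det(\mathbf M)^{1/p}$ for $D$-optimality, $1/\operatorname{tr}\mathbf M^{-1}$ for $A$-optimality, $\lambda_{\min}(\mathbf M)$ for $E$-optimality, and their versions for the slopes.

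We write $\Phi(\xi)=\Phi(\mathbf M(\xi))$ and
$$V(\alpha)=\max_{|\xi|=\alpha}\Phi(\xi),\qquad \operatorname{eff}_\Phi(\xi)=\frac{\Phi(\xi)}{V(|\xi|)}.$$
The maximum exists because the densities $d\xi/dP$ form a weak\* compact set. The function $V$ is concave and nondecreasing, and $V(\alpha)\to0$ as $\alpha\to0$.

## 3. Nested Continuous Subsampling Designs

A family $(\xi_\alpha)_{0<\alpha\le1}$ is *nested* if $|\xi_\alpha|=\alpha$ and $\xi_\alpha\le\xi_{\alpha'}$ for $\alpha<\alpha'$. Such a family describes a ranking. Give unit $i$ an independent uniform variable $U_i$, and let it enter at the first $\alpha$ for which $(d\xi_\alpha/dP)(\mathbf x_i)\ge U_i$.

### 3.1. General Case

Our main result needs no assumption on the dimension or on the shape of the distribution.

**Theorem 3.1.** *For every $\mathbf f$, $P$ and $\Phi$, there is a nested family with*
$$\operatorname{eff}_\Phi(\xi_\alpha)\ge0.82\qquad\text{for all }\alpha\in(0,1].$$

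The constant is within $0.047$ of the best possible.

**Theorem 3.2.** *For every $\epsilon>0$, there is a multiple linear regression model whose covariates have a density, and in which every nested family has $E$-efficiency below $\sqrt3/2+\epsilon$ at some proportion.*

### 3.2. A Single Covariate

We now turn to the $D$-criterion. With one covariate, nothing is lost, even for a skewed or multimodal distribution.

**Theorem 3.3.** *Consider multiple linear regression with covariates that have a density. For $d=1$, the $D$-optimal subsampling designs are always nested. For every $d\ge2$, there is a distribution for which they are not.*

### 3.3. Multiple Covariates With Arbitrary Distribution

Let $0<\alpha_1<\dots<\alpha_m\le1$ and $\xi_0=0$. We call $\xi_1,\dots,\xi_m$ *stagewise $D$-optimal* if $\xi_j$ maximizes $\det\mathbf M(\xi)$ subject to
$$\xi_{j-1}\le\xi\le P,\qquad|\xi|=\alpha_j.$$
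Each stage makes the best addition to the units already chosen, without regard to later stages.

**Theorem 3.4.** *Let $\gamma_1=0$ and $\gamma_j=(1+4\gamma_{j-1})^3/27$. For every $\mathbf f$ and $P$, and any number and sizes of stages, stagewise $D$-optimal designs satisfy*
$$\operatorname{eff}_D(\xi_j)\ge\frac1{1+\gamma_j}>\frac89.$$

In particular, an optimal pilot subsample can be extended to any larger size with efficiency at least $27/28\approx0.964$. Since $8/9>\sqrt3/2$, Theorem 3.4 cannot follow from concavity alone.

For elliptical distributions, the stagewise designs are those of Glemser and Schwabe (2023). In general, their concentric ellipsoids can be replaced by nested convex sets.

**Corollary 3.5.** *Consider multiple linear regression with covariates that have a density. There is a decreasing family of convex sets $K_\alpha$ with $P(K_\alpha)=1-\alpha$ such that selecting the units outside $K_\alpha$ has $D$-efficiency at least $8/9$ for every $\alpha\in(0,1)$.*

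Our examples are built from *classes*. The class with squares $(c_1,\dots,c_d)$ is spread uniformly over the points $(\pm\sqrt{c_1},\dots,\pm\sqrt{c_d})$. A union of whole classes has a diagonal information matrix. We leave the total mass unnormalized, which does not affect efficiencies.

**Example 3.1 (a loss that persists in high dimensions).** Let $d=5q$, and split the covariates into blocks of sizes $q$ and $4q$. For small $\delta>0$, take the following classes.

| Class | Mass | Squares in block 1 | Squares in block 2 |
|---|---|---|---|
| A | $\delta$ | $0$ | $8/\delta$ |
| B | $1$ | $2$ | $0$ |
| C | $7$ | $1$ | $1$ |

At mass $1+\delta$, the unique $D$-optimal design is $\mathrm A\cup\mathrm B$, with diagonal entries $(2,8)$ on the two blocks. Under this design, B and C have equal sensitivity $\mathbf f^\top\mathbf M^{-1}\mathbf f$, and that of A is larger. Any extension to mass $7+\delta$ has diagonal entries $(8,14)$, whereas $\mathrm A\cup\mathrm C$ has $(7,15)$. By Hadamard's inequality, the second stage has efficiency at most
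$$\bigl[(8/7)(14/15)^4\bigr]^{q/(5q+1)},$$
which is below $0.973$ for large $q$. The bound $27/28$ is therefore within $0.01$ of the worst case for two stages.

Now suppose that a nested family contains an amount $t$ of B at mass $1+\delta$, and an amount $t'\ge t$ at mass $7+\delta$. As $\delta\to0$ and $q\to\infty$, the fifth powers of its two efficiencies are at most
$$\frac{(1+t)(9-t)^4}{2\cdot8^4}\qquad\text{and}\qquad\frac{(7+t')(15-t')^4}{7\cdot15^4}.$$
On $[0,1]$, the first function increases and the second decreases. Both are below $0.944$ at $0.44$. Hence no ranking can guarantee a $D$-efficiency of $0.99$.

## 4. Subsampling Algorithms

The ranking behind Theorem 3.1 charges a price per observation and lowers this price exponentially. A unit enters once it has spent enough time in the designs that are optimal at the current price.

**Algorithm 1 (ranking for a general criterion).** Set $a=13/15$.

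1. For $u\in\mathbb R$, find a design $\eta_u$ that maximizes $\Phi(\eta)-e^{-au}|\eta|$.
2. Draw independent uniform variables $U_i$ on $[0,1]$.
3. Rank the units by the first $u$ at which $\int_{-\infty}^u(d\eta_t/dP)(\mathbf x_i)\,dt$ reaches $U_i$. Put the remaining units last, in random order.

Step 1 is a concave maximization problem. For the $D$-criterion and given data, Theorem 3.4 suggests the simpler greedy rule.

**Algorithm 2 (greedy ranking for the $D$-criterion).**

1. Find $2p$ units whose information matrix is nonsingular and whose determinant no single exchange can increase. Rank them first.
2. With $\mathbf M$ the information matrix of the ranked units, append the unranked unit with the largest $\mathbf f(\mathbf x_i)^\top\mathbf M^{-1}\mathbf f(\mathbf x_i)$.
3. Repeat Step 2 as long as further units are wanted.

In multiple linear regression, Step 2 selects the largest Mahalanobis distance with respect to the mean and dispersion of the current subsample. With rank-one updates, each added unit costs $O(np)$ operations.

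## 5. Subsampling Design with Fixed Sample Size

Let $P$ now be the counting measure of an arbitrary data set of $n$ units. A subsample of size $k$ is a design of mass $k$. We still compare it with $V(k)$, which is at least the value of the best subsample of that size.

**Theorem 5.1.** *For every $\epsilon>0$, there is a constant $C_\epsilon$ with the following property. For every data set and every criterion $\Phi$, the units can be ordered so that the first $k$ have efficiency at least $0.82-\epsilon$, simultaneously for all $k$ with $C_\epsilon\,p\ln(2p)\le k\le n$.*

For the $D$-criterion, the ranking is deterministic and the logarithm disappears.

**Theorem 5.2.** *There is an absolute constant $C$ such that, for every data set and all $2p\le k\le n$, the first $k$ units of Algorithm 2 have $D$-efficiency at least*
$$\frac89-C\sqrt{\frac pk}.$$

## 6. Discussion

We have shown that the subsample size need not be known when the units are ranked. For continuous designs, this costs at most $18\%$ in efficiency for any criterion, and at most one ninth for the $D$-criterion. Exact optimality of one ranking, as in the elliptical case, can fail from two covariates on.

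Our $D$-efficiency refers to all parameters. The $D$-efficiency for the slopes used by Glemser and Schwabe (2023) is its $(1+1/d)$th power. Theorem 3.1 also applies to the slope criterion directly.

We have not determined the exact constants. The best guarantee over all criteria lies in $[0.82,\sqrt3/2]$, and we conjecture that the upper end is correct. For the $D$-criterion, it lies in $[8/9,0.99)$. The constants in Section 5 have not been optimized, so those bounds are informative only for large $k/p$. Finally, the ranking depends on the model and on the criterion.

## Appendix A. Technical Details

We write $z_+=\max(z,0)$.

**Lemma A.1.** *Let $a=13/15$ and $\rho=0.82$. For all $z\ge0$,*
$$\min(1,z)-ze^{-az}\ge(\rho-e^{-az})_+.$$

*Proof.* The left side is nonnegative because $ze^{-az}\le\min(z,1/(ae))$. It remains to show that $(1-z)(1-e^{-az})\le0.18$ for $z\le1$, and that $(z-1)e^{-az}\le0.18$ for $z\ge1$.

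Since $1-e^{-x}\le2x/(2+x)$, the first claim follows from $26z^2-23.66z+5.4\ge0$. This holds because the discriminant is negative. The second function has maximum $e^{-a-1}/a<0.179$. ∎

*Proof of Theorem 3.1.* Take $\eta_u$ as in Algorithm 1. The sets of maximizers have a closed graph in a compact metrizable space of densities, so $\eta_u$ can be chosen measurably. Put $s(u)=|\eta_u|$ and $v(u)=\Phi(\eta_u)$.

Comparison with the zero design gives $s(u)\le e^{au}V(1)$. Hence $s$ is integrable at $-\infty$, and both $s$ and $v$ vanish there. For $t<t'$, optimality at the two prices gives
$$e^{at}\bigl(v(t')-v(t)\bigr)\le s(t')-s(t)\le e^{at'}\bigl(v(t')-v(t)\bigr).$$
So $s$ and $v$ are nondecreasing, and $ds=e^{at}\,dv$ as Stieltjes measures. Consequently,
$$\max_\alpha\{V(\alpha)-e^{-au}\alpha\}=v(u)-e^{-au}s(u)=\int\bigl(1-e^{-a(u-t)}\bigr)_+dv(t).$$
This holds at continuity points of $v$, and then everywhere by continuity of the outer expressions. Replace $u$ by $u+a^{-1}\ln\rho$ and multiply by $\rho$. For all $\alpha$ and $u$, we obtain
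$$\rho V(\alpha)-e^{-au}\alpha\le\int\bigl(\rho-e^{-a(u-t)}\bigr)_+dv(t).\tag{A.1}$$

Define
$$\zeta_u=P\wedge\int_{-\infty}^u\eta_t\,dt,\qquad T(u)=\int_{-\infty}^us(t)\,dt,$$
where $\wedge$ takes the minimum of the densities. The designs $\zeta_u$ increase continuously from $0$, and $|\zeta_u|\le T(u)$.

The average $\int_{u-1}^u\eta_t\,dt$ is bounded by $P$, and hence by $\zeta_u$. Monotonicity and concavity give $\Phi(\zeta_u)\ge\int_{u-1}^uv(t)\,dt$. By Fubini's theorem,
$$\Phi(\zeta_u)-e^{-au}T(u)\ge\int_{t\le u}\Bigl[\min(1,u-t)-(u-t)e^{-a(u-t)}\Bigr]dv(t).\tag{A.2}$$

The function $T$ increases continuously from $0$ to $\infty$. Given $\alpha\in(0,1]$, choose $u(\alpha)$ with $T(u(\alpha))=\alpha$. Then (A.1), (A.2) and Lemma A.1 yield $\Phi(\zeta_{u(\alpha)})\ge\rho V(\alpha)$.

Finally, continue the chain $(\zeta_u)$ linearly from its limit to $P$, and parametrize it by mass. The resulting family is nested and satisfies $\xi_\alpha\ge\zeta_{u(\alpha)}$. ∎

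The next lemma turns discrete examples into examples with a density.

**Lemma A.2.** *In multiple linear regression, let $\mathbf X$ be bounded and $\mathbf X'=\mathbf X+\epsilon\mathbf Z$, with $\mathbf Z$ independent and uniform on the unit ball. Fix a continuous criterion and finitely many proportions. The largest minimum efficiency attainable by nested designs for $\mathbf X'$ converges to that for $\mathbf X$ as $\epsilon\to0$.*

*Proof.* Conditional expectation transfers selection probabilities from either vector to the other. It preserves masses and nestedness, and it changes information matrices by $O(\epsilon)$ uniformly. ∎

*Proof of Theorem 3.2.* Put $r=1+\sqrt3$ and $R=3+\sqrt3$. Class $0$ has mass $\delta$ and squares $r^{l-1}/\delta$, $l=1,\dots,d$. For $k=1,\dots,d$, class $k$ has mass $R^k$ and squares $(r^k-r^{l-1})_+/R^k$.

The union of classes $0$ and $j$ has a diagonal information matrix with entries $R^j+\delta$ and $\max(r^{l-1},r^j)$. Hence $V(R^j+\delta)\ge r^j$.

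Consider any nested family. At mass $R^j+\delta$, let $e_j$ be its efficiency and $w_{jk}$ the selected fraction of class $k$. Then $\sum_kw_{jk}R^{k-j}\le1+\delta$. The smallest eigenvalue is at most the diagonal entry of covariate $j$, so
$$e_j\le r^{-1}+\sum_kw_{jk}(r^{k-j}-r^{-1})_+.$$
Add one half of the slack in the mass constraint. Since $r^{-1}+1/2=\sqrt3/2$, this gives
$$e_j\le\frac{\sqrt3}2+\frac\delta2+\sum_kw_{jk}c_{k-j},\qquad c_m=(r^m-r^{-1})_+-\frac{R^m}2.\tag{A.3}$$

With $\kappa=1-\sqrt3/2$, we have
$$\sum_{m<0}c_m=-\kappa,\qquad c_0=\kappa,\qquad c_1=0,\qquad c_m<0\quad(m\ge2),$$
where the last claim uses $(R/r)^2=3$. Thus $\sum_{m\le m_0}c_m\le0$ for every $m_0$. For $1\le i,k\le d$, it follows that
$$\sum_{j=i}^dc_{k-j}\le-\sum_{m<k-d}c_m=\kappa R^{k-d}.$$
By nestedness, $w_{jk}\in[0,1]$ is nondecreasing in $j$. Summation by parts gives $\sum_jw_{jk}c_{k-j}\le\kappa R^{k-d}$. Averaging (A.3) over $j$, we obtain
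$$\min_je_j\le\frac{\sqrt3}2+\frac\delta2+\frac1d.$$
Choose $\delta$ small and $d$ large, and apply Lemma A.2. ∎

*Proof of Theorem 3.3.* Let $d=1$ and $\alpha<\alpha'<1$. By Corollary 3.2 of Glemser and Schwabe (2023), the optimal designs $\xi$ and $\xi'$ are the restrictions of $P$ to the complements of intervals $(a,b)$ and $(a',b')$. The midpoints $\mu$ and $\mu'$ of these intervals are the means of the respective designs.

The second interval has smaller probability, so it cannot contain the first. If it is not contained in the first either, we may assume by reflection that $a<a'$ and $b<b'$. Then $\mu<\mu'$.

Since $a'\le\mu'$ and $b\ge\mu$, some $c\in[\mu,\mu']$ lies between $a'$ and $b$. The positive part of $\xi'-\xi$ lies to the left of $c$, and its negative part lies to the right. Thus
$$0<\alpha'(\mu'-c)+\alpha(c-\mu)=\int(x-c)\,d(\xi'-\xi)\le0,$$
a contradiction.

For $d\ge2$, use blocks of sizes $1$ and $d-1$. Take classes A, B, C with masses $\delta,1,4$ and squares $(0,3(d-1)/\delta)$, $(3/2,0)$, $(1,1)$, where $\delta$ is small.

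Under $\mathrm A\cup\mathrm B$, classes B and C have equal sensitivity, and that of A is larger. So this design is optimal at mass $1+\delta$. The optimal information matrix is unique, and its diagonal entry $3/2$ requires a positive amount of B.

Under $\mathrm A\cup\mathrm C$, class B has strictly the smallest sensitivity, because $3/8<1/4+(d-1)/(3d+1)$. So the optimal design at mass $4+\delta$ contains no part of B. By compactness, the smaller efficiency of a nested pair is bounded away from one. Lemma A.2 completes the proof. ∎

For the remaining results on the $D$-criterion, we measure the violation of the equivalence theorem by
$$g(\xi,r)=\int\bigl(1-r\,\mathbf f^\top\mathbf M(\xi)^{-1}\mathbf f\bigr)_+d\xi,\qquad r>0.$$
Part (i) below is the usual efficiency bound from the equivalence theorem, written for bounded designs.

**Lemma A.3.** *Let $\mathbf M=\mathbf M(\xi)$ be nonsingular.*

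*(i) If $r\,\mathbf f^\top\mathbf M^{-1}\mathbf f\le1$ holds $(P-\xi)$-almost everywhere, then*
$$\frac1{\operatorname{eff}_D(\xi)}\le1+\frac{g(\xi,r)}{pr}.$$

*(ii) If $\mathbf M'$ is positive definite, $r'>0$, and $\lambda_1,\dots,\lambda_p$ are the eigenvalues of $\mathbf M^{-1}\mathbf M'$, then*
$$\int\bigl(1-r'\,\mathbf f^\top\mathbf M'^{-1}\mathbf f\bigr)_+d\xi\le g(\xi,r)+\sum_l(r-r'/\lambda_l)_+.$$

*Proof.* (i) Let $|\eta|=|\xi|$. The positive part of $\eta-\xi$ is bounded by $P-\xi$, and its negative part by $\xi$. Therefore
$$r\operatorname{tr}\bigl(\mathbf M^{-1}\mathbf M(\eta)\bigr)-pr=\int\bigl(r\,\mathbf f^\top\mathbf M^{-1}\mathbf f-1\bigr)d(\eta-\xi)\le g(\xi,r).$$
Now apply the inequality of arithmetic and geometric means to the eigenvalues of $\mathbf M^{-1}\mathbf M(\eta)$.

(ii) Choose coordinates in which $\mathbf M$ is the identity and $\mathbf M'$ is diagonal. The integrand exceeds that of $g(\xi,r)$ by at most $\sum_l(r-r'/\lambda_l)_+f_l^2$, and $\int f_l^2\,d\xi=1$. ∎

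*Proof of Theorem 3.4.* Write $\mathbf M_j=\mathbf M(\xi_j)$ and $h_j=\mathbf f^\top\mathbf M_j^{-1}\mathbf f$. Because of the intercept, $h_j\ge1/\alpha_j$.

By first-order optimality, the increment $\xi_j-\xi_{j-1}$ maximizes the integral of $h_j$ among measures of its mass that are bounded by $P-\xi_{j-1}$. Hence there is $r_j\in(0,\infty)$ with
$$r_jh_j\ge1\quad(\xi_j-\xi_{j-1})\text{-a.e.},\qquad r_jh_j\le1\quad(P-\xi_j)\text{-a.e.}$$
Put $G_j=g(\xi_j,r_j)/(pr_j)$, so that $G_1=0$. By Lemma A.3(i), it suffices to show $G_j\le\gamma_j<1/8$.

The units added at stage $j\ge2$ were passed over at stage $j-1$. They therefore satisfy
$$r_{j-1}h_{j-1}\le1\le r_jh_j.\tag{A.4}$$
Since $h_j\le h_{j-1}$, we get $s:=\sqrt{r_{j-1}/r_j}\le1$.

Let $m_1,\dots,m_p$ be the eigenvalues of $\mathbf M_j^{-1}\mathbf M_{j-1}$. Integrating (A.4) over the increment gives $\sum_l(1/m_l-1)(m_l-s^2)\ge0$, or equivalently
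$$\sum_l\frac{(s-m_l)^2}{m_l}\le p(1-s)^2.\tag{A.5}$$
The identity $s(s-m)=(s^2-m)+m(1-s)$ implies
$$s^2(s-m)^2\ge4m(1-s)(s^2-m)_+.$$
Together with (A.5), this yields
$$\sum_l(s^2-m_l)_+\le\frac p4s^2(1-s).$$
The bound also holds for $s=1$, since (A.5) then forces all $m_l=1$.

The increment contributes nothing to $g(\xi_j,r_j)$. Lemma A.3(ii) thus gives
$$G_j\le s^2\Bigl(G_{j-1}+\frac{1-s}4\Bigr)\le\frac{(1+4G_{j-1})^3}{27},$$
where the last step maximizes over $s\ge0$. The right side is strictly increasing in $G_{j-1}$ and has $1/8$ as a fixed point. The claim follows by induction. ∎

*Proof of Corollary 3.5.* Apply Theorem 3.4 with $\alpha_j=j2^{-N}$. Level sets of $h_j$ have probability zero. So $\xi_j$ is the restriction of $P$ to the complement of the closed convex set $\bigcap_{i\le j}\{r_ih_i\le1\}$.

By the Blaschke selection theorem for possibly unbounded sets and a diagonal argument, there is a subsequence of $N$ along which these sets converge for every dyadic $\alpha$. The limits $K_\alpha$ are closed, convex and nested. The indicator functions converge off the boundary of $K_\alpha$, which is a null set. Dominated convergence preserves the masses and the efficiency bound.

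For the other values of $\alpha$, intersect the sets $K_\beta$ over dyadic $\beta<\alpha$, and use the continuity of $V$ on $(0,1)$. ∎

*Proof of Theorem 5.1.* We use leverage score sampling with the matrix Chernoff bound of Tropp (2012). It states that a sum of independent nonnegative definite matrices of order at most $p$, each of norm at most $1/K$, with expectation the identity, has smallest eigenvalue below $1-\epsilon$ with probability at most $pe^{-\epsilon^2K/2}$.

Let $\epsilon<1$ and $k_j=k_0(1+\epsilon)^j$, as long as $k_j\le n$. Let $w_{ij}$ and $\mathbf M_j$ be the weights and the information matrix at mass $k_j$ of the family in Theorem 3.1. With $\mathbf f_i=\mathbf f(\mathbf x_i)$ and $K_j=\epsilon^2k_j/p$, put
$$\pi_{ij}=\min\Bigl\{1,\ w_{ij}+\sum_{l\le j}K_lw_{il}\,\mathbf f_i^\top\mathbf M_l^{+}\mathbf f_i\Bigr\},$$
where $\mathbf M_l^+$ is the Moore–Penrose inverse. For independent uniform $U_i$, the sets $S_j=\{i:U_i\le\pi_{ij}\}$ are nested. Their expected sizes are at most $k_j+\epsilon^2\sum_{l\le j}k_l\le(1+2\epsilon)k_j$.

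The matrix $\mathbf M(S_j)$ dominates $\sum_{i\in S_j}(w_{ij}/\pi_{ij})\mathbf f_i\mathbf f_i^\top$, which has expectation $\mathbf M_j$. After standardizing on the range of $\mathbf M_j$, every random summand has norm at most $1/K_j$. The deterministic summands can be split into pieces with the same bound. By the matrix and scalar Chernoff bounds,
$$\mathbf M(S_j)\ge(1-\epsilon)\mathbf M_j,\qquad|S_j|\le(1+\epsilon)(1+2\epsilon)k_j,$$
except with probability $pe^{-\epsilon^4k_j/(2p)}+e^{-\epsilon^2k_j/3}$. These probabilities sum to less than one when $k_0$ is a sufficiently large multiple, depending on $\epsilon$, of $p\ln(2p)$.

Fix a successful outcome and order the units by time of entry. Given $k$, take the largest $j$ with $(1+\epsilon)(1+2\epsilon)k_j\le k$. The first $k$ units contain $S_j$, and $V(k_j)\ge(k_j/k)V(k)$ by concavity. Their efficiency is at least
$$\frac{0.82\,(1-\epsilon)}{(1+\epsilon)^2(1+2\epsilon)}.$$
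Rescaling $\epsilon$ gives the result. ∎

*Proof of Theorem 5.2.* Number the units in order of selection, and let $\mathbf M_i$ be the information matrix of the first $i$. All implied constants are absolute.

Some initial unit has sensitivity $h\le1/2$, because the $2p$ sensitivities sum to $p$. Exchanging it for a unit of sensitivity $h'$ multiplies the determinant by at least $(1-h)(1+h')$. Hence $h'\le1$ for every unranked unit. The numbers
$$r_i=1/(\mathbf f_i^\top\mathbf M_{i-1}^{-1}\mathbf f_i),\qquad i>2p,$$
are therefore at least one, and they are nondecreasing. The case $k=n$ is trivial, so fix $k<n$ and put $r=r_{k+1}$.

*Step 1: block sizes.* Consider the block $J=\{2p<i\le k:a\le r_i<b\}$. Let $e^{y_1},\dots,e^{y_p}$ be the eigenvalues of the information matrix after this block, relative to that before it. Then $y_l\ge0$. The determinant formula for rank-one updates and the greedy rule give
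$$\sum_ly_l=\sum_{i\in J}\ln(1+1/r_i),\qquad\sum_l(e^{y_l}-1)\le|J|/a.\tag{A.6}$$
For $b=2a\ge2$ and $z=|J|/(pa)$, Jensen's inequality yields $z/3\le\ln(1+z)$, so $z\le6$. Summing over dyadic blocks gives
$$k\le14pr,\qquad\sum_{2p<i\le k}r_i^{-1/2}=O(p\sqrt r).\tag{A.7}$$
It also shows that at most $18p$ of the indices have $r_i<4$.

*Step 2: growth of the violation.* For $t\ge1$, let $S_t$ consist of the initial units and those $i\le k$ with $r_i<t^2$. Put $g(t)=g(S_t,t^2)$. Take $a=t^2$, $b=(t+1)^2$ and $L=\ln(b/a)$. For $i\in J$, let $e_i=1-a\ln(1+1/r_i)$. By (A.6),
$$a\sum_l(e^{y_l}-1-y_l)\le\sum_{i\in J}e_i,\qquad a\sum_ly_l=\sum_{i\in J}(1-e_i).$$

We have $(a-be^{-y})_+\le a(y-L)_+\le a(y-L/2)^2/(2L)$. Also $aL\le b-a$ and $y^2/2\le e^y-1-y$. By Lemma A.3(ii), the units of $S_t$ contribute to $g(t+1)$ at most
$$g(t)+\frac{p(b-a)}8+\sum_{i\in J}\Bigl[\Bigl(\frac1L+\frac12\Bigr)e_i-\frac12\Bigr].$$
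Every $i\in J$ satisfies $b\,\mathbf f_i^\top\mathbf M(S_t)^{-1}\mathbf f_i\ge1$. Since $b\le4a$, the units of $J$ contribute at most
$$b\sum_l(e^{y_l}-1)(1-e^{-y_l})\le2b\sum_l(e^{y_l}-1-y_l)\le8\sum_{i\in J}e_i.$$

Put $u_i=\sqrt{r_i}-t\in[0,1)$. Then $e_i\le1-a/(r_i+1)\le(2tu_i+2)/t^2$, and $1/L\le(t+1)/2$. Adding the two contributions gives
$$g(t+1)\le g(t)+\frac{p(b-a)}8+\sum_{i\in J}\Bigl(u_i-\frac12+\frac{37}t\Bigr).\tag{A.8}$$

*Step 3: a random grid.* Let $\theta$ be uniform on $[0,1)$. Sum (A.8) along $t=1+\theta,2+\theta,\dots$ until the first grid point $t^*>\sqrt r$ is reached. Then $t^*\le\sqrt r+1$, and $S_{t^*}$ is the set $S$ of the first $k$ units.

We have $g(1+\theta)\le20p$, and $t\ge\sqrt{r_i}/2$ in each block. Since the sensitivities in $S$ sum to $p$, also $g(S,r)\le g(t^*)+p(t^{*2}-r)$. With (A.7), we obtain
$$g(S,r)\le\frac{pr}8+\sum_i\Bigl(u_i-\frac12\Bigr)+O(p\sqrt r),$$
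where the sum runs over the units in the blocks.

For $r_i\ge4$, the variable $u_i$ is uniform on $[0,1)$, and there are only $O(p)$ other terms. Taking expectations gives $g(S,r)\le pr/8+O(p\sqrt r)$. By the greedy rule, Lemma A.3(i) applies to $S$ and $r$. Using (A.7) once more,
$$\frac1{\operatorname{eff}_D(S)}\le\frac98+O(r^{-1/2})\le\frac98+O\bigl(\sqrt{p/k}\bigr).$$
This proves the theorem. ∎
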